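# A randomized smoothing method with near-optimal constraint complexity for variational inequalities with nonlinear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how often the nonlinear constraints of a monotone variational inequality must be evaluated in high dimension. The feasible set is nonempty and is cut out of a compact convex set of diameter at most $R$ by $m$ concave functions with $L$-Lipschitz gradients ($p=1$) or Hessians ($p=2$). A query returns the value and the derivatives up to order $p$ of one constraint. The operator is treated as known, and only these queries are counted. For accuracy $\varepsilon$ in the weak gap and the constraint violation, put $Q=LR^{p+1}/\varepsilon\ge1$. Our randomized smoothing method uses $\tilde O(mQ^{1/3}+m^{1/2}Q^{1/2})$ queries when $p=1$ and $\tilde O(mQ^{2/9}+m^{5/7}Q^{2/7})$ queries when $p=2$. It needs no constraint qualification and no bound on the constraint gradients. For every $m$, both bounds are optimal up to logarithmic factors when $Q$ and the dimension are large enough. In that regime, deterministic methods need order $mQ^{1/2}$ and $mQ^{2/7}$ queries, respectively.

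**Keywords:** variational inequalities; nonlinear constraints; smoothing method; second-order method; oracle complexity

## 1 Introduction

Let $X\subset\mathbb R^n$ be a compact convex set of diameter at most $R$, and let $F:X\to\mathbb R^n$ be continuous and monotone. The variational inequality $\mathrm{VI}(\Omega,F)$ asks for $x^*\in\Omega$ with

$$(x-x^*)^\top F(x^*)\ge0,\qquad\forall x\in\Omega. \tag{1}$$

We study it on a nonempty set

$$\Omega:=\{x\in X\mid g_i(x)\ge0,\ i=1,\dots,m\}, \tag{2}$$

where the $g_i:\mathbb R^n\to\mathbb R$ are smooth and concave. We call $x\in X$ an *$\varepsilon$-solution* if

$$\min_i g_i(x)\ge-\varepsilon\qquad\text{and}\qquad\max_{u\in\Omega}\,(x-u)^\top F(u)\le\varepsilon. \tag{3}$$

Ge, Ni and Zhang [1] extended the smoothing inexact Newton approach of Rui and Xu [2] from linear to nonlinear constraints. This extension brings a new cost. A linear constraint is read once, whereas the Newton equation of [1] needs the value, gradient and Hessian of every nonlinear constraint at every iteration. We ask how much of this work is necessary.

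Complexity bounds for (1) and (2) are usually stated for methods that evaluate all constraints together; see, e.g., [3]. For smooth convex minimax problems and convex programs, about $\varepsilon^{-1/2}$ such first-order evaluations suffice [4, 5]. With second derivatives, the optimal exponent for a single convex function is $2/7$ [6, 7].

Carmon, Jambulapati, Jin and Sidford [8, 9] showed that evaluating functions one at a time can save work. For minimizing the maximum of $m$ convex functions that are 1-Lipschitz and 1-smooth on the unit ball, they obtained $\tilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$ first-order queries [9]. Their lower bound [8] has order $m\varepsilon^{-1/3}+m^{1/2}\varepsilon^{-1/2}$. These bounds agree only when $m$ is at least about $\varepsilon^{-5/3}$. For $m\le\varepsilon^{-3/2}$, the upper bound gives no gain over evaluating all functions together. To our knowledge, this gap has remained open, and the corresponding complexities for second-order queries and for variational inequalities have not been determined.

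In this paper, we settle these questions up to logarithmic factors. Suppose that the derivatives of order $p\in\{1,2\}$ of the constraints are $L$-Lipschitz, and define

$$Q:=\frac{LR^{p+1}}{\varepsilon},\qquad C_p(m,Q):=m\,Q^{\frac{2}{3p+3}}+m\Big(\frac Qm\Big)^{\frac{2}{3p+1}}. \tag{4}$$

We prove the following.

- For $Q\ge1$, a randomized method finds an $\varepsilon$-solution with $\tilde O(C_p(m,Q))$ queries to single constraints (Theorem 4.2). The same bound holds for minimizing the maximum of $m$ smooth convex functions (Theorem 4.1), which closes the gap above.
- For $Q\ge2^{14}$ and large enough $n$, every randomized method needs order $C_p(m,Q)$ queries (Theorem 5.1).
- In the same regime, every deterministic method needs order $mQ^{2/(3p+1)}$ queries (Theorem 5.2). With $p=2$, this applies to the Newton method of [1].

Thus the work of $N$ full second-order evaluations gives an error of order $N^{-7/2}/\min\{N,m\}$, up to logarithmic factors, while deterministic methods cannot guarantee better than $N^{-7/2}$. For strongly monotone $F$ with a known multiplier bound, we also obtain linear convergence when $p=1$ and superlinear convergence when $p=2$ (Theorem 4.3).

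We use exponential smoothing [10] in place of the Fischer–Burmeister function of [1]. The outer iteration follows the ball acceleration scheme of [8, 9, 11], with momentum damping as in [9, 12], and incorporates the monotone operator in the manner of [13].

The new part is the local solver. It keeps a convex lower model of each constraint *inside* the smoothing function, so that large gradients and Hessians cause no sampling error. For $p=2$, this rests on a convex quadratic minorant (Lemma 2.2). The models are improved by a step related to stochastic dual coordinate ascent and MISO [14, 15]. They then serve as control variates, in the spirit of [16], and an accuracy certificate in the sense of [17] bounds the variance even when $F$ is not a gradient. The lower bounds adapt constructions from [8, 18].

We write $\|\cdot\|$ for the Euclidean or spectral norm, $B(v,r)$ for a closed ball, and $\log$ for the natural logarithm. Constants in $O(\cdot)$ are absolute. The notation $\tilde O(\cdot)$ hides logarithmic factors, which are specified in the theorems.

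Section 2 fixes the computational model and proves two lemmas. Section 3 treats the local algorithm, and Section 4 the global one. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries

**Definition 2.1** A map $F$ is *strongly monotone with modulus $\alpha>0$* if $(u-v)^\top(F(u)-F(v))\ge\alpha\|u-v\|^2$ for all $u,v\in X$. It is *monotone* if this holds with $\alpha=0$. A function on $\mathbb R^n$ is *$(p,L)$-smooth* if its gradient ($p=1$) or its Hessian ($p=2$) is $L$-Lipschitz.

**Definition 2.2** A *query* is a pair $(i,x)$ with $x\in X$. Its answer is the value and the derivatives up to order $p$ of the $i$th function at $x$. A *method* knows $X$, $F$ and the numerical parameters, and chooses its queries adaptively, possibly at random. All other computation is free.

In particular, a method may solve exactly an auxiliary problem built from $F$ and earlier answers. Each auxiliary variational inequality below has a continuous map and a nonempty compact convex set, so it has a solution [19, Corollary 2.2.5].

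For $\nu>0$ and $a\in\mathbb R^m$, let

$$S_\nu(a):=\nu\log\sum_{i=1}^m e^{a_i/\nu}.$$

This function is convex, and its gradient is a probability vector. Hence it is nondecreasing in each coordinate and 1-Lipschitz in the maximum norm. Moreover,

$$\max_i a_i\le S_\nu(a)\le\max_i a_i+\nu\log m. \tag{5}$$

**Lemma 2.1** *Let $\pi=\nabla S_\nu(a)$, and let $0\le h_i\le\nu/32$ for all $i$. Then*

$$\pi^\top h\le S_\nu(a+h)-S_\nu(a)\le\tfrac{33}{32}\,\pi^\top h.$$

*Proof* The first inequality is convexity. The middle term equals $\nu\log\sum_i\pi_ie^{h_i/\nu}$, which is at most $\nu\sum_i\pi_i(e^{h_i/\nu}-1)$. Now use $e^t-1\le t+t^2$ on $[0,1]$. $\square$

The second-order Taylor polynomial of a convex function need not lie below it. Subtracting a multiple of the identity from the Hessian gives a local minorant, but may destroy convexity. The next lemma secures both properties.

**Lemma 2.2** *Let $c$ be convex and $(p,\ell)$-smooth, and let $r>0$. For $z\in\mathbb R^n$, define*

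$$P_z(z+w):=\begin{cases}c(z)+\nabla c(z)^\top w,&p=1,\\[2pt] c(z)+\nabla c(z)^\top w+\frac12w^\top H(H+6\ell rI)^{-1}Hw,&p=2,\end{cases} \tag{6}$$

*where $H=\nabla^2c(z)$. Put $h=c-P_z$ and $\beta=10\ell r^{p-1}$. Then*

*(i) $P_z$ is convex, $h(z)=0$, and $h\ge0$ on $B(z,4r)$;*

*(ii) $h\le2\beta r^2$ and $\|\nabla h\|^2\le2\beta h$ on $B(z,2r)$.*

*Proof* In (i), only the inequality for $p=2$ needs an argument. After subtracting an affine function, we may assume $c(z)=0$ and $\nabla c(z)=0$. Let $\|w\|\le4r$, $\sigma=6\ell r$ and $e=(H+\sigma I)^{-1}Hw$. Since $H$ is positive semidefinite, $\|e\|\le\|w\|$ and $\|w-e\|\le\|w\|$. The tangent plane at $z+e$ and Taylor's formula give

$$\begin{aligned}c(z+w)&\ge c(z+e)+\nabla c(z+e)^\top(w-e)\\&\ge\tfrac12e^\top He-\tfrac\ell6\|e\|^3+e^\top H(w-e)-\tfrac\ell2\|e\|^2\|w-e\|\\&\ge e^\top Hw-\tfrac12e^\top(H+\sigma I)e.\end{aligned}$$

The last step uses $\frac23\ell\|w\|\le\sigma/2$. The final expression equals $P_z(z+w)$, which proves (i).

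Next, $\nabla h$ is $\beta$-Lipschitz on $B(z,4r)$. This is clear for $p=1$. For $p=2$,

$$\nabla^2h(u)=\big(\nabla^2c(u)-H\big)+\sigma H(H+\sigma I)^{-1}$$

has norm at most $4\ell r+6\ell r$ on that ball.

Let $u\in B(z,2r)$. Since $h$ and $\nabla h$ vanish at $z$, we have $h(u)\le2\beta r^2$ and $\|\nabla h(u)\|\le2\beta r$. Hence $u'=u-\nabla h(u)/\beta$ lies in $B(z,4r)$, and

$$0\le h(u')\le h(u)-\frac{\|\nabla h(u)\|^2}{2\beta}.$$

This proves (ii). $\square$

## 3 The local inexact algorithm and its convergence

In this section, we compute an inexact proximal step inside a small ball. The data are a center $v\in X$, a radius $r\in(0,R]$, a smoothing parameter $\nu>0$, a known continuous monotone map $G$ on $X$, and convex $(p,\ell)$-smooth functions $c_1,\dots,c_m$. We assume

$$10\ell r^{p-1}\le m,\qquad640\ell r^{p+1}\le\nu, \tag{7}$$

and put

$$K:=X\cap B(v,r),\qquad\rho(u):=\tfrac12\|u-v\|^2,\qquad\varphi(u):=S_\nu(c(u)).$$

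Let $P_{i,z}$ denote the function (6) for $c_i$. A *model* is a vector $M=(M_1,\dots,M_m)$ in which each $M_i$ is a convex combination of functions $P_{i,z}$ with $z\in K$. For the current model, write

$$h_i:=c_i-M_i,\qquad\psi(u):=S_\nu(M(u)),\qquad\pi(u):=\nabla S_\nu(M(u)).$$

The function $\psi$ is convex and continuously differentiable on $\mathbb R^n$. The inequalities of Lemma 2.2 are preserved by convex combinations. By (7), every model therefore satisfies

$$h_i\ge0\ \text{ on }B(v,2r),\qquad h_i\le\min\{2mr^2,\nu/32\}\ \text{ and }\ \|\nabla h_i\|^2\le2mh_i\ \text{ on }K. \tag{8}$$

A *certificate* is a pair $(z,b)$, where $z\in K$ and $b$ is an affine function with

$$b(u)\ge(z-u)^\top G(u),\qquad\forall u\in X. \tag{9}$$

In particular, $b(z)\ge0$. We measure a certificate and a model by

$$\Gamma:=\varphi(z)+\rho(z)-\min_K(\psi+\rho-b),\qquad\Delta:=\min_K(\varphi+\rho-b)-\min_K(\psi+\rho-b).$$

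By (8), $\Gamma\ge0$ and $0\le\Delta\le2mr^2$. The difference $\Gamma-\Delta$ depends only on the certificate. The algorithm reduces $\Gamma-\Delta$ and $\Delta$ in turn.

**Algorithm 3.1** (Local inexact method)

*Step 0.* Given $\omega\in(0,1)$, set $k_0=\lceil\log(6m/\omega^2)\rceil$ and $T=512m$. Query every $c_i$ at $v$ and set $M_i=P_{i,v}$. Let $z$ solve $\mathrm{VI}(K,G+\nabla\psi+\nabla\rho)$, and set $b(u)=(z-u)^\top G(z)$.

*Step 1 (new certificate).* Set $w^1=z$. For $t=1,\dots,T$, let $u^t$ solve the variational inequality on $K$ with the map

$$u\mapsto G(u)+\nabla\psi(u)+\nabla\rho(u)+32m(u-w^t).$$

Draw $i$ with probability $\pi_i(u^t)$, query $c_i$ at $u^t$, and set

$$\xi^t=\nabla h_i(u^t),\qquad w^{t+1}=u^t-\frac{\xi^t}{32m}.$$

After these $T$ steps, replace $(z,b)$ by

$$z=\frac1T\sum_tu^t,\qquad b(u)=\frac1T\sum_t(u^t-u)^\top G(u^t).$$

*Step 2 (new model).* Repeat the following $12mk_0$ times. Let $y$ minimize $\psi+\rho-b$ on $K$, and put $\pi=\pi(y)$. Draw $i$ with probability $(1+2m\pi_i)/(3m)$ and query $c_i$ at $y$. Replace $M_i$ by

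$$(1-\theta_i)M_i+\theta_iP_{i,y},\qquad\theta_i=\frac1{1+2m\pi_i}.$$

*Step 3.* If Steps 1 and 2 have been executed fewer than $k_0$ times, go to Step 1. Otherwise let $y$ minimize $\psi+\rho-b$ on $K$. Choose $\lambda\ge0$, with $\lambda=0$ unless $\|y-v\|=r$, such that

$$(u-y)^\top\big(\nabla\psi(y)-\nabla b+(1+\lambda)(y-v)\big)\ge0,\qquad\forall u\in X. \tag{10}$$

Return $z$, $y$ and $s=1/(1+\lambda)$.

**Remark 1**

(1) The pairs formed in Steps 0 and 1 satisfy (9), because $G$ is monotone.

(2) The number $\lambda$ is a multiplier of the ball constraint. It exists because $v\in X$ lies in the interior of the ball.

(3) The algorithm makes $m+k_0(512m+12mk_0)=O(m\log^2(2m/\omega))$ queries.

In the next two lemmas, expectations are conditional on the state at the beginning of the step.

**Lemma 3.1** *If Step 1 starts with the value $\Gamma$ and ends with the values $\Gamma'$ and $\Delta'$, then $\mathbb E[\Gamma'-\Delta']\le\Gamma/4$.*

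*Proof* Let $(z,b)$ be the old certificate. Write $\mathbb E_t$ for expectation over the $t$th draw given the earlier ones, and define

$$\zeta^t=\xi^t-\mathbb E_t\xi^t,\qquad\bar\zeta=\frac1T\sum_t\zeta^t,\qquad\bar h=\frac1T\sum_t(\varphi-\psi)(u^t),\qquad D=\frac1T\sum_t\|u^t-z\|^2.$$

By (8) and Lemma 2.1,

$$\mathbb E_t\|\zeta^t\|^2\le\mathbb E_t\|\xi^t\|^2\le2m(\varphi-\psi)(u^t). \tag{11}$$

Fix $u\in K$. The definitions of $u^t$ and $w^{t+1}$ give

$$\begin{aligned}(u^t-u)^\top(G+\nabla\psi+\nabla\rho)(u^t)&\le16m\big(\|w^t-u\|^2-\|u^t-u\|^2\big),\\(u^t-u)^\top\xi^t&=16m\big(\|u^t-u\|^2-\|w^{t+1}-u\|^2\big)+\frac{\|\xi^t\|^2}{64m}.\end{aligned} \tag{12}$$

With $\pi=\pi(u^t)$, we have $\nabla\psi(u^t)+\mathbb E_t\xi^t=\sum_i\pi_i\nabla c_i(u^t)$. Convexity of the $c_i$, convexity of $S_\nu$, and Lemma 2.1 yield, in this order,

$$\begin{aligned}(u^t-u)^\top\big(\nabla\psi(u^t)+\mathbb E_t\xi^t\big)&\ge\pi^\top h(u^t)+\pi^\top\big(M(u^t)-c(u)\big)\\&\ge\pi^\top h(u^t)+\psi(u^t)-\varphi(u)\\&\ge\varphi(u^t)-\varphi(u)-\tfrac1{32}(\varphi-\psi)(u^t).\end{aligned} \tag{13}$$

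Also, $(u^t-u)^\top\nabla\rho(u^t)=\rho(u^t)-\rho(u)+\frac12\|u^t-u\|^2$. Put

$$\mathcal R(u)=\frac1T\sum_t\big[\varphi(u^t)+\rho(u^t)+(u^t-u)^\top G(u^t)\big]-\varphi(u)-\rho(u).$$

Add the two lines of (12), apply (13), and average over $t$. For all $u\in K$ simultaneously, we obtain

$$\mathcal R(u)+\frac1{2T}\sum_t\|u^t-u\|^2\le Z+\frac1{32}\|u-z\|^2+(u-z)^\top\bar\zeta, \tag{14}$$

where

$$Z=\frac{\bar h}{32}+\frac1{64mT}\sum_t\|\xi^t\|^2-\frac1T\sum_t(u^t-z)^\top\zeta^t.$$

The $\zeta^t$ are martingale differences. Hence (11) implies $\mathbb EZ\le\mathbb E\bar h/16$ and $\mathbb E\|\bar\zeta\|^2\le\mathbb E\bar h/256$.

We now use the old certificate to bound $\bar h$. By (9) and the definition of $\Gamma$,

$$\Gamma\ge\varphi(z)+\rho(z)+(z-u^t)^\top G(u^t)-\psi(u^t)-\rho(u^t)$$

for each $t$. Averaging gives $\mathcal R(z)\ge\bar h-\Gamma$. Taking $u=z$ in (14), we get

$$\tfrac{15}{16}\mathbb E\bar h+\tfrac12\mathbb ED\le\Gamma. \tag{15}$$

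For general $u$, we have $\frac12\|u^t-u\|^2\ge\frac1{16}\|u-z\|^2-\frac18\|u^t-z\|^2$. Thus (14) gives

$$\mathcal R(u)\le Z+\frac D8+(u-z)^\top\bar\zeta-\frac1{32}\|u-z\|^2\le Z+\frac D8+8\|\bar\zeta\|^2.$$

Convexity of $\varphi+\rho$ gives $\Gamma'-\Delta'\le\max_K\mathcal R$. Therefore, by (15),

$$\mathbb E[\Gamma'-\Delta']\le\tfrac3{32}\mathbb E\bar h+\tfrac18\mathbb ED\le\Gamma/4.\qquad\square$$

**Lemma 3.2** *At the end of Step 2, $\mathbb E\Delta\le2mr^2e^{-k_0}$.*

*Proof* Consider one repetition. Let $i$ be the index drawn, and let $\psi'$ correspond to the updated model.

The inequality $\|\nabla h_i\|^2\le2mh_i$ implies that $\sqrt{h_i}$ is $\sqrt{m/2}$-Lipschitz on the convex set $K$. The same holds for $\sqrt{c_i-P_{i,y}}$, which vanishes at $y$. For $u\in K$, it follows that

$$(P_{i,y}-M_i)(u)=h_i(u)-(c_i-P_{i,y})(u)\ge\tfrac12h_i(y)-m\|u-y\|^2.$$

Convexity of $S_\nu$ and of the old model gives

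$$\psi'(u)\ge\psi(y)+\nabla\psi(y)^\top(u-y)+\pi_i\theta_i(P_{i,y}-M_i)(u).$$

Add $(\rho-b)(u)$ and use the optimality of $y$. This yields

$$(\psi'+\rho-b)(u)\ge(\psi+\rho-b)(y)+\tfrac12\pi_i\theta_ih_i(y)+\big(\tfrac12-m\pi_i\theta_i\big)\|u-y\|^2.$$

Since $m\pi_i\theta_i\le1/2$, the value $\Delta$ decreases by at least $\pi_i\theta_ih_i(y)/2$. The index $i$ is drawn with probability $1/(3m\theta_i)$. By Lemma 2.1, the expected decrease is therefore at least

$$\frac{\pi^\top h(y)}{6m}\ge\frac{\varphi(y)-\psi(y)}{12m}\ge\frac{\Delta}{12m}.$$

Initially $\Delta\le2mr^2$, and there are $12mk_0$ repetitions. The claim follows. $\square$

**Theorem 3.1** *Assume (7). Algorithm 3.1 returns $z,y\in K$ and $s\in(0,1]$ with the following properties.*

*(1) If $s<1$, then $\|y-v\|=r$.*

*(2) There is a random variable $\tau\ge0$ with $\mathbb E\tau\le4\omega R^2$ such that, for all $u\in X$,*

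$$s\big[\varphi(z)-\varphi(u)+(z-u)^\top G(u)\big]\le\tfrac12\|v-u\|^2-\tfrac12\|y-u\|^2-\tfrac12\|y-v\|^2+\tau. \tag{16}$$

*Proof* Part (1) is contained in Step 3.

After Step 0, the point $z$ minimizes $\psi+\rho-b$ on $K$, and $b(z)=0$. Hence $\Gamma=(\varphi-\psi)(z)\le2mr^2$. Step 2 does not change $\Gamma-\Delta$. By Lemmas 3.1 and 3.2, the final value of $\Gamma$ satisfies

$$\mathbb E\Gamma\le2mr^2\big(4^{-k_0}+\tfrac43e^{-k_0}\big)\le\omega^2r^2. \tag{17}$$

It remains to pass from $K$ to $X$. Let $l$ be the tangent plane of the final $\psi$ at $y$. By (8), $l\le\psi\le\varphi$ on $B(v,2r)$. The function $l+\rho-b$ has the same value and gradient at $y$ as $\psi+\rho-b$, so $y$ also minimizes it on $K$. Its strong convexity gives

$$\big(\varphi(z)-l(z)\big)+b(z)+\tfrac12\|z-y\|^2\le\Gamma.$$

The three terms are nonnegative. Thus $(\varphi-l)(z)\le\Gamma$ and $\|z-y\|\le\sqrt{2\Gamma}$.

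Let $u\in X$. The point $z+(r/R)(u-z)$ lies in $B(v,2r)$, where the convex function $\varphi-l$ is nonnegative. Therefore

$$\varphi(u)\ge l(u)-\Gamma R/r. \tag{18}$$

Moreover,

$$\varphi(z)-l(y)+b(y)=\Gamma+\rho(y)-\rho(z)\le\Gamma+r\sqrt{2\Gamma}. \tag{19}$$

Put $\tau=\Gamma+r\sqrt{2\Gamma}+\Gamma R/r$. From (9), (18) and (19),

$$\varphi(z)-\varphi(u)+(z-u)^\top G(u)\le(y-u)^\top\big(\nabla\psi(y)-\nabla b\big)+\tau.$$

Multiply by $s$. By (10), the right side is then at most $(v-y)^\top(y-u)+\tau$, which equals the right side of (16). Finally, (17), Jensen's inequality and $r\le R$ give $\mathbb E\tau\le4\omega R^2$. $\square$

## 4 The global inexact algorithm and its convergence

We first treat a penalized problem. Let $f_1,\dots,f_m$ be convex and $(p,L)$-smooth, and put $V=\max_if_i$. Given $\eta>0$, we seek $x\in X$ with

$$(x-u)^\top F(u)+V(x)-V(u)\le\eta,\qquad\forall u\in X. \tag{20}$$

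For $F=0$, this is the problem of minimizing $V$ to accuracy $\eta$. In Algorithm 4.1 and Theorem 4.1, $Q$ denotes $LR^{p+1}/\eta$.

**Algorithm 4.1** (Global inexact method)

*Step 0.* Given $\delta\in(0,1)$, let $N$ be the least positive integer with

$$N^{(3p+3)/2}\ge1280\,Q\log(2m),\qquad N^{(3p+1)/2}\ge80\,Q/m. \tag{21}$$

Set

$$\mu=\frac{\eta}{2\log(2m)},\quad r=\frac R{\sqrt N},\quad A_0=\frac{R^2}{Q\eta},\quad k_1=4N+\lceil N\log_2(4Q)\rceil,\quad\omega=\frac{\delta}{8k_1}.$$

Query all the $f_i$ at one point of $X$, and let $\tilde f$ be the vector of their Taylor polynomials of order $p$. Let $x^0=v^0$ solve $\mathrm{VI}(X,F+\nabla(S_\mu\circ\tilde f))$. Set $k=0$.

*Step 1.* If $A_k\ge4R^2/\eta$ or $k=k_1$, return $x^k$.

*Step 2.* Put $a_k=A_k/N$. Run Algorithm 3.1 with center $v^k$, radius $r$, tolerance $\omega$ and

$$G=a_kF,\qquad\nu=(A_k+a_k)\mu,\qquad c_i(u)=(A_k+a_k)\,f_i\Big(\frac{Nx^k+u}{N+1}\Big).$$

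Denote its output by $z^k,y^k,s_k$.

*Step 3.* Set

$$x^{k+1}=\frac{Nx^k+s_kz^k}{N+s_k},\qquad v^{k+1}=y^k,\qquad A_{k+1}=A_k+s_ka_k.$$

Increase $k$ by one and go to Step 1.

**Remark 2** A query to $c_i$ at a point of $K$ is answered by one query to $f_i$ at a point of $X$. The two conditions in (21) produce the two terms of $C_p(m,Q)$.

**Theorem 4.1** *Let $Q=LR^{p+1}/\eta\ge1$. Algorithm 4.1 makes at most*

$$O\big(C_p(m,Q)\log^4(4mQ/\delta)\big)$$

*queries. With probability at least $1-\delta$, its output satisfies (20).*

*Proof* We first check (7). In Step 2, the $c_i$ are $(p,\ell)$-smooth with $\ell=(A_k+a_k)L/N^{p+1}$, and $A_k+a_k\le8R^2/\eta$. By (21),

$$10\ell r^{p-1}\le\frac{80Q}{N^{(3p+1)/2}}\le m,\qquad\frac{640\ell r^{p+1}}{\nu}=\frac{1280Q\log(2m)}{N^{(3p+3)/2}}\le1.$$

Hence Theorem 3.1 applies at every iteration. By Remark 1, the number of queries is $O(mk_1\log^2(2mk_1/\delta))$, which is within the stated bound.

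Put $\Phi=S_\mu\circ f$ and

$$W(x,u)=\Phi(x)-\Phi(u)+(x-u)^\top F(u).$$

The Taylor polynomials are convex, since $p\le2$. Thus $\tilde\Phi=S_\mu\circ\tilde f$ is convex, and $|\Phi-\tilde\Phi|\le LR^{p+1}/2$ on $X$. Monotonicity and the choice of $x^0$ give

$$(x^0-u)^\top F(u)\le(x^0-u)^\top F(x^0)\le\tilde\Phi(u)-\tilde\Phi(x^0).$$

Consequently, $A_0W(x^0,u)\le A_0LR^{p+1}=R^2$ for all $u\in X$.

At iteration $k$, the function $\varphi$ of Section 3 is

$$\varphi(u)=(A_k+a_k)\,\Phi\Big(\frac{Nx^k+u}{N+1}\Big).$$

Convexity of $\Phi$ gives

$$A_{k+1}\Phi(x^{k+1})\le(1-s_k)A_k\Phi(x^k)+s_k\varphi(z^k),\qquad\varphi(u)\le A_k\Phi(x^k)+a_k\Phi(u).$$

Since $A_{k+1}x^{k+1}=A_kx^k+s_ka_kz^k$, these inequalities imply

$$A_{k+1}W(x^{k+1},u)\le A_kW(x^k,u)+s_k\big[\varphi(z^k)-\varphi(u)+(z^k-u)^\top G(u)\big]. \tag{22}$$

Let $\tau_k$ be the error in (16) at iteration $k$, taken to be zero after termination. Then $\mathbb E\sum_k\tau_k\le4k_1\omega R^2=\delta R^2/2$. By Markov's inequality, $\sum_k\tau_k\le R^2/2$ with probability at least $1-\delta$. Assume this event, and let $k$ be the final index. Summing (22) and using (16), we obtain

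$$A_kW(x^k,u)+\frac12\sum_{j<k}\|v^{j+1}-v^j\|^2\le2R^2,\qquad\forall u\in X. \tag{23}$$

If $u$ solves $\mathrm{VI}(X,F+\nabla\Phi)$, then $W(\cdot,u)\ge0$ on $X$. By (23) and Theorem 3.1(1), at most $4R^2/r^2=4N$ iterations have $s_j<1$. Every other iteration multiplies $A_j$ by $1+1/N\ge2^{1/N}$. So if $k=k_1$, then $A_k\ge4QA_0=4R^2/\eta$.

Thus $A_k\ge4R^2/\eta$ under either stopping rule, and (23) gives $W(x^k,u)\le\eta/2$ for all $u\in X$. By (5), $V\le\Phi\le V+\eta/2$. This proves (20). $\square$

We now return to (1) and (2). For the rest of this section, the $g_i$ are concave and $(p,L)$-smooth. We apply Theorem 4.1 to the $m+1$ functions $0,-g_1,\dots,-g_m$, so that

$$V(x)=\max\{0,-g_1(x),\dots,-g_m(x)\}$$

is the constraint violation. A search over the scale of $F$ removes the need for Lagrange multipliers.

**Theorem 4.2** *Let $F$ be continuous and monotone, with $\|F\|\le\bar F$ on $X$. Assume that $\Omega\ne\emptyset$ and $Q=LR^{p+1}/\varepsilon\ge1$. For every $\delta\in(0,1)$, a randomized method finds an $\varepsilon$-solution with probability at least $1-\delta$, using*

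$$O\big(k_2\,C_p(m,Q)\log^4(4mQk_2/\delta)\big)$$

*queries, where $k_2=O(\log\log(4+\bar FR/\varepsilon))$.*

*Proof* Put $\eta=\varepsilon/5$, $J=\lceil\log_2(2+\bar FR/\eta)\rceil$ and $k_2=2+\lceil\log_2J\rceil$. The gap function

$$\Theta(x)=\max_{u\in\Omega}(x-u)^\top F(u)$$

is convex, and $\Theta\ge-\bar FR$ on $X$.

For $0\le j\le J$, let $\hat x^j$ denote an output of Algorithm 4.1 for the map $2^{-j}F$, accuracy $\eta$ and failure probability $\delta/k_2$. We compute at most $k_2$ of these points, and evaluate $V$ at each with $m$ further queries. With probability at least $1-\delta$, all runs succeed. Since $V=0$ on $\Omega$, each computed point then satisfies

$$2^{-j}\Theta(\hat x^j)+V(\hat x^j)\le\eta. \tag{24}$$

If $V(\hat x^0)\le3\eta$, then $\hat x^0$ is an $\varepsilon$-solution. Otherwise, note that (24) gives $V(\hat x^J)\le2\eta$. Bisection therefore finds an index $j$ with

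$$\gamma:=V(\hat x^{j-1})>3\eta\ge V(\hat x^j).$$

This does not require $V(\hat x^j)$ to be monotone in $j$. Return

$$x=\theta\hat x^{j-1}+(1-\theta)\hat x^j,\qquad\theta=\frac{2\eta}{\gamma+\eta}.$$

By convexity and (24),

$$\Theta(x)\le2^j\Big[-\frac{\theta(\gamma-\eta)}2+(1-\theta)\eta\Big]=0,\qquad V(x)\le\theta\gamma+3\eta\le5\eta=\varepsilon.\qquad\square$$

The local analysis in [1] assumes that $F$ is strongly monotone. In that case, restarts control the distance to the solution. We need neither linear independence of the constraint gradients nor strict complementarity.

**Theorem 4.3** *Let $F$ be continuous and strongly monotone with modulus $\alpha$. Suppose that the solution $x^*$ has a multiplier $\lambda^*\ge0$ with*

$$\lambda^{*\top}g(x^*)=0,\qquad(x-x^*)^\top\Big(F(x^*)-\sum_i\lambda_i^*\nabla g_i(x^*)\Big)\ge0\quad\forall x\in X,$$

*and that a positive bound $\Lambda\ge\sum_i\lambda_i^*$ is known. Put $\kappa=\Lambda LR^{p-1}/\alpha$. For $\varepsilon\in(0,1/4]$ and $\delta\in(0,1)$, a randomized method finds $x$ with $\|x-x^*\|\le\varepsilon R$ with probability at least $1-\delta$. Its number of queries is*

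$$\tilde O\big(C_1(m,1+\kappa)\log(1/\varepsilon)\big)\quad\text{if }p=1,\qquad\tilde O\big(C_2(m,1+\kappa)+m\log\log(1/\varepsilon)\big)\quad\text{if }p=2.$$

*Here $\tilde O$ hides a fixed power of $\log\big(m(2+\kappa)\log(1/\varepsilon)/\delta\big)$.*

*Proof* By concavity of the $g_i$,

$$(x-x^*)^\top F(x^*)\ge\lambda^{*\top}g(x)\ge-\Lambda V(x),\qquad\forall x\in X.$$

Suppose that $x$ satisfies (20) for the map $F/\Lambda$ on a convex subset of $X$ containing $x$ and $x^*$. Take $u=(x+x^*)/2$. Then $V(u)\le V(x)/2$, and strong monotonicity gives

$$(x-u)^\top F(u)\ge-\tfrac12\Lambda V(x)+\tfrac14\alpha\|x-x^*\|^2.$$

Hence

$$\|x-x^*\|^2\le4\Lambda\eta/\alpha. \tag{25}$$

Start with any $\hat x^0\in X$ and $R_0=R$. At stage $j$, put

$$\kappa_j=\frac{\Lambda LR_j^{p-1}}{\alpha},\qquad Q_j=\max\{1,128\kappa_j\},\qquad\eta_j=\frac{L(2R_j)^{p+1}}{Q_j}.$$

Run Algorithm 4.1 on $X\cap B(\hat x^j,R_j)$ with the map $F/\Lambda$, diameter bound $2R_j$ and accuracy $\eta_j$. Call the output $\hat x^{j+1}$. If all runs succeed, then (25) shows by induction that

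$$\|\hat x^{j+1}-x^*\|\le R_{j+1}:=R_j\min\{1/2,\sqrt{32\kappa_j}\}.$$

For $p=1$, $\lceil\log_2(1/\varepsilon)\rceil$ stages suffice, each with $Q_j=O(1+\kappa)$.

For $p=2$, we have $\kappa_j\le2^{-j}\kappa$, so $32\kappa_j\le1/4$ after $O(\log(2+\kappa))$ stages. From then on, $Q_j=1$ and $32\kappa_{j+1}=(32\kappa_j)^{3/2}$. Thus $O(\log\log(1/\varepsilon))$ further stages suffice.

The number of stages is known in advance. Divide $\delta$ equally among them and apply Theorem 4.1. $\square$

## 5 Lower bounds

In this section, $X=B(0,R/2)$ and $F(x)=x$. We assume $Q=LR^{p+1}/\varepsilon\ge2^{14}$ and write $Q'=2^{-14}Q$. Both bounds use one family of examples, which is a chain of the kind used in [8, 18] with its exponent adapted to $p$.

**Example 5.1** Let $d\ge1$, let $e_1,\dots,e_d\in\mathbb R^n$ be orthonormal, and let $I_1,\dots,I_d\subset\{1,\dots,m\}$. Put

$$t_0=\frac R{2\sqrt d},\qquad t_j(x)=e_j^\top x,\qquad a=\frac{t_0}{4d},\qquad\chi(t)=\frac L{48}\max\{0,t-a\}^{p+1}.$$

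We call $\chi_j(x)=\chi(t_{j-1}(x)-t_j(x))$ the $j$th *link*, where $t_0(x)\equiv t_0$. The constraints are

$$g_i(x)=\varepsilon-\sum_{j:\,i\in I_j}\chi_j(x).$$

Each $g_i$ is concave. With $e_0=0$, we have $\sum_j((e_{j-1}-e_j)^\top w)^2\le4\|w\|^2$ for all $w$. Hence the $p$th derivative of $g_i$ is Lipschitz with constant at most $2^{p+1}(p+1)!\,L/48\le L$. At the point $t_0\sum_je_j\in X$, every $g_i$ equals $\varepsilon$, so the constraints are strictly feasible.

Suppose that $|t_d(x)|<a/2$. Then

$$\sum_{j=1}^d\big(t_{j-1}(x)-t_j(x)-a\big)=t_0-t_d(x)-da\ge t_0/2.$$

By Jensen's inequality,

$$\sum_{j=1}^d\chi_j(x)\ge\frac{Ld}{48}\Big(\frac{t_0}{2d}\Big)^{p+1}\ge\frac{LR^{p+1}}{3072\,d^{(3p+1)/2}}>\frac{4\varepsilon Q'}{d^{(3p+1)/2}}. \tag{26}$$

For $p=1$, the next bound is essentially that of [8]. The proof covers both orders.

**Theorem 5.1** *Let $m\ge1$ and*

$$d=\Big\lfloor\max\big\{Q'^{\,2/(3p+3)},\,(Q'/m)^{2/(3p+1)}\big\}\Big\rfloor.$$

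*If $n$ is large enough, then every randomized method with at most $md/16$ queries fails to return an $\varepsilon$-solution, with probability at least $2/3$, on some instance of Example 5.1. The number $md/16$ is at least an absolute constant times $C_p(m,Q)$.*

*Proof* The last assertion follows from $Q'\ge1$. For the first, choose $(e_1,\dots,e_d)$ uniformly among orthonormal frames. Independently, let $I_j=\{i_j\}$, where the $i_j$ are independent and uniform on $\{1,\dots,m\}$. By averaging, it suffices to show that a deterministic method with $q\le md/16$ queries fails with probability at least $2/3$ on this random instance.

Consider an idealized run with a *level* $k$, initially zero. At level $k<d$, a query $(i,x)$ is answered as though the links $j>k+1$ were absent, and the level increases by one if $i=i_{k+1}$. At level $d$, the true answers are given. Until the run leaves level $k$, its answers involve only the first $k$ links.

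When level $k<d$ is entered, $i_{k+1}$ is uniform and independent of the past. The sequence of indices that the method will try until it meets $i_{k+1}$ is determined by that past. The level is therefore left within $m/8$ queries with probability at most $1/8$. To reach level $d$ within $md/16$ queries, at least $d/2$ levels must be left this quickly. By Markov's inequality, this has probability at most $1/4$.

Now condition on all the $i_j$, on a history that ends at level $k$, and on $e_1,\dots,e_k$. Each $e_j$ with $j>k$ is then uniform on the unit sphere of the orthogonal complement of $e_1,\dots,e_k$. For the next query point or the output $x\in X$, Chebyshev's inequality gives

$$\Pr\big(|e_j^\top x|\ge a/2\big)\le\frac{R^2}{a^2(n-d)}=\frac{64d^3}{n-d}.$$

Take $n\ge d+768(q+1)d^4$. With probability at least $11/12$, every query point and the output then satisfy $|e_j^\top x|<a/2$ for all $j$ above the current level.

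On this event, each omitted link vanishes in a neighborhood of the query point, so the idealized run coincides with the real one. Hence the real output satisfies $|t_d(x)|<a/2$ with probability at least $1-1/4-1/12=2/3$.

At most $\min\{d,m\}$ constraints contain a link. The choice of $d$ ensures that $d^{(3p+1)/2}\min\{d,m\}\le Q'$. By (26), some constraint then has $g_i(x)<-3\varepsilon$, so (3) fails. $\square$

**Theorem 5.2** *Let $m\ge2$, $d=\lfloor Q'^{\,2/(3p+1)}\rfloor$ and $n>d(m+1)$. Every deterministic method with at most $d\lfloor m/2\rfloor$ queries fails to return an $\varepsilon$-solution on some instance of Example 5.1. This remains true if queries outside $X$ are allowed.*

*Proof* Add dummy queries if necessary, and divide the queries into $d$ consecutive rounds of length $\lfloor m/2\rfloor$. In round $j$, answer using only the links $1,\dots,j-1$. At the end of that round, let $I_j$ be the set of indices not queried in it. Choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to all query points so far. Choose $e_d$ orthogonal to the output as well.

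These answers agree with the final instance. Indeed, link $j$ belongs to no constraint queried in round $j$, and every later link vanishes near the query points of that round.

The output $x$ satisfies $t_d(x)=0$, so (26) gives $\sum_j\chi_j(x)>4\varepsilon$. Since $|I_j|\ge m/2$ for all $j$, the average of the values $g_i(x)$ is less than $-\varepsilon$. $\square$

**Remark 3** For $m=1$, the deterministic bound of order $Q^{2/(3p+1)}$ follows from Theorem 5.1. For $p=2$, a deterministic method that evaluates the whole constraint system at once, as in [1], therefore needs order $Q^{2/7}$ such evaluations in the worst case. When $m\ge Q^{2/9}$, the method of Theorem 4.2 uses the equivalent of $\tilde O(Q^{2/9})$ of them.

## 6 Conclusions

For monotone variational inequalities with a known operator and $m$ smooth concave constraints, the randomized constraint complexity in high dimension is $C_p(m,Q)$, up to logarithmic factors. This holds for every $m$ and for both first- and second-order queries. The same algorithm attains the known lower bound for minimizing a maximum of smooth convex functions, again up to logarithmic factors.

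These results concern constraint evaluations. We have assumed exact solution of the auxiliary problems, have not bounded their arithmetic cost, and make no claim about numerical performance. We also do not know whether the upper bound in (4) extends to derivatives of order three or more.
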